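# THE RELAXATION TIME OF OPTIMAL DIRECTION CHOICE IN HIT-AND-RUN SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaufman and Smith found the direction distribution that optimizes a worst-case bound on the convergence of Hit-and-Run. Even after optimization, that bound is exponential in the dimension. We ask how fast their optimal rule actually converges. For the uniform target on any convex body $S\subset\mathbb R^n$, we show that its relaxation time is $O(n^4)$ and that the exponent 4 is exact. The rate is governed by a measure $\kappa$ of the mismatch between the covariances of $S$ and its difference body $S-S$. The relaxation time lies between constant multiples of $n\kappa$ and $n^2\kappa$, and has order $n^2\kappa$ when $S$ is down-closed. For all large $n$ we construct a polytope on which coordinate, uniform, and optimal directions have relaxation times of orders $n$, $n^2$, and $n^4$. The factor $n^3$ lost there is the largest possible over convex bodies.

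## 1 Introduction

This paper concerns the generation of uniformly distributed points in a convex body $S\subset\mathbb R^n$ by Hit-and-Run, using the direction distribution $H^*$ of Kaufman and Smith [8]. Their distribution is optimal for a bound on the convergence rate, and they note that a bound is not the rate itself. This leaves open whether the optimal rule runs in polynomial time, and how much can be lost by following it. We answer both questions in terms of the relaxation time, the reciprocal of the spectral gap.

### 1.1 Summary of Results

The following statements concern the uniform target and count Hit-and-Run steps. The cost of generating a direction is not included.

**A polynomial guarantee** (Section 5). On every convex body, $H^*$ has relaxation time $O(n^4)$, with no rounding of the body. For centrally symmetric bodies the bound is $O(n^2)$.

**The cause of slow convergence** (Sections 5 and 6). Let $\kappa$ be the largest ratio of the variance of a linear function over $S$ to its variance over $S-S$. Then $\kappa$ determines the relaxation time to within a factor of order $n$. For down-closed bodies, which include the feasible regions of packing problems, the relaxation time has exact order $n^2\kappa$.

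**The price of optimizing the bound** (Section 7). For large $n$ there is a polytope on which $H^*$ has relaxation time of order $n^4$. This is slower by order $n^2$ than the uniform directions which $H^*$ was designed to improve. It is slower by order $n^3$ than coordinate directions, and no convex body shows a loss of larger order against any direction distribution.

Appendix A shows that order $n^4$ already occurs with fewer than $3n$ facets. It also shows that for nonuniform targets the relaxation time of $H^*$ can be arbitrarily large, even in the plane.

## 2 Earlier work

### 2.1 Direction choice

Smith [17] bounded the convergence rate of Hypersphere Directions (HD) Hit-and-Run, whose directions are uniform, by a lower bound on the transition density. Kaufman and Smith [8] maximized that lower bound over direction densities. The number of steps it guarantees is still of order at least $n2^{n}$. We know of no earlier subexponential bound for $H^*$ on general convex bodies. They also proposed Artificial Centering Hit-and-Run (ACHR), an adaptive heuristic intended to imitate $H^*$. Bou-Rabee, Eberle, and Oberdörster [3] study Hit-and-Run with nonuniform directions for Gaussian targets.

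### 2.2 Polynomial bounds

Lovász [14] and Lovász and Vempala [15] proved polynomial bounds for HD in terms of the inner and outer radii of $S$. Chen and Eldan [5] and Zhang [18] obtained nearly quadratic bounds for isotropic bodies from a warm start. Kook and Vempala [10] bounded the spectral gaps of HD and of Coordinate Directions (CD) Hit-and-Run in terms of the Poincaré constant. All of these bounds depend on the affine position of $S$, and none treats $H^*$.

The duality argument in our Lemma 3 is that of [10], carried over to log-concave direction vectors. We combine it with the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [2]. Our lower bounds use neither result.

### 2.3 Covariances of related bodies

Natural operations on a convex body can change its covariance drastically. Klartag [9] gives an example for polarity, and Liu, Peng, Stepin, and Tang [12] give one for intersection with a dilated ellipsoid. Section 7 provides an example of this kind for the difference body, which we have not found elsewhere.

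## 3 Hit-and-Run and Its Relaxation Time

Let $n\ge2$, let $S\subset\mathbb R^n$ be a convex body, and let $X$ have the uniform distribution $\pi$ on $S$. Write $V$ for volume and $B$ for the unit ball. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. Norms of functions are taken in $L^2(\pi)$. Let $H$ be any probability distribution on $\partial B$.

**Hit-and-Run Algorithm**

1) Take $x^0$ in the interior of $S$, and let $m=0$.
2) Draw a direction $u$ from $H$.
3) Draw $x^{m+1}$ uniformly from the chord $S\cap(x^m+\mathbb Ru)$.
4) Increase $m$ by one and return to step 2.

For $z\neq0$, let $Q_z$ be the orthogonal projection that averages a function over each chord parallel to $z$. The transition operator $P_H=\int Q_u\,H(du)$ is self-adjoint and positive semidefinite. Its Dirichlet form and *relaxation time* are

$$\mathcal E_H(f)=\int\|f-Q_uf\|^2\,H(du),\qquad \tau(H)=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}f(X)}{\mathcal E_H(f)}.$$

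Each step multiplies the $\chi^2$-divergence from $\pi$ by at most $(1-1/\tau(H))^2$.

Let $L$ be a convex body with centroid $0$, and let $Z$ be uniform on $L$. We write $H_L$ for the distribution of $Z/\|Z\|$, and define the *mismatch*

$$\kappa(L)=\max_{\theta\ne0}\frac{\operatorname{Var}\langle\theta,X\rangle}{\operatorname{Var}\langle\theta,Z\rangle}.$$

Both $\tau(H_L)$ and $\kappa(L)$ are unchanged when one invertible linear map is applied to $S$ and $L$.

HD uses $H_B$, and CD uses the uniform distribution on $\{\pm e_1,\dots,\pm e_n\}$. The *centroid rule* is $H_{S-\bar x}$, where $\bar x=EX$. It is the distribution ACHR would use if its past iterates were exactly uniform. Finally, put $D=S-S$ and $\kappa=\kappa(D)$.

**Lemma 1** *The optimal direction distribution is $H^*=H_D$.*

**Proof:** By equation (7) and Corollary 5 of [8], the density of $H^*$ is proportional to $r(u)^n$, where $r(u)$ is the length of the longest chord of $S$ parallel to $u$. This $r$ is the radial function of $D$. In polar coordinates, $H_D$ has density $r(u)^n/(nV(D))$. ■

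The optimized bound of [8] therefore gives $\tau(H^*)\le nV(D)/(2V(S))$. The right side is at least $n2^{n-1}$, by the Brunn–Minkowski inequality. In the other direction, a standard trace argument limits what any choice of directions can achieve.

**Lemma 2** *Every $H$ satisfies $\tau(H)\ge n$.*

**Proof:** After a linear map, assume $\operatorname{Cov}X=I$. Along a chord with unit direction $u$, the coordinate $x_j$ differs from $u_j\langle u,x\rangle$ by a constant. Hence $\|x_j-Q_ux_j\|^2\le u_j^2$, and $\sum_j\mathcal E_H(x_j)\le1$. Some coordinate has $\mathcal E_H(x_j)\le1/n$. ■

We shall use four known results.

**(A)** [2, Theorem 1.1]. If $Y$ has a log-concave density, then $\operatorname{Var}f(Y)\le C\|\operatorname{Cov}Y\|_{\rm op}\,E\|\nabla f(Y)\|^2$ for locally Lipschitz $f$. (The case of quadratic $f$ is due to Letwin [11].)

**(B)** [10, Lemma 1.3, Theorem 1.4, Corollary 3.2]. Suppose $S$ contains a ball of radius $r$ and $\pi$ has Poincaré constant $C_P$. Every $f\in L^2(\pi)$ of mean zero is the divergence of a vector field $v$ with components in $H^1_0(\operatorname{int}S)$ such that
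$$\textstyle\sum_{i,j}\|\partial_iv_j\|^2\le(1+Cn^2C_P/r^2)\,\|f\|^2 .$$

**(C)** [7, Theorem 4.1]. The width of a convex body in a unit direction $\theta$ is at most $2(n+1)$ times the standard deviation of $\langle\theta,\cdot\rangle$ over the body.

**(D)** (Borell; see [4]). A real log-concave random variable $W$ satisfies $(EW^4)^{1/4}\le C\,E|W|$.

## 4 Bounding the Relaxation Time

In this section $L$ is a convex body with centroid $0$, and $Z$ is uniform on $L$.

**Lemma 3** *If $\operatorname{Cov}Z=I$ and $S$ contains a ball of radius $r$, then*
$$\tau(H_L)\le Cn^2\|\operatorname{Cov}X\|_{\rm op}/r^2 .$$

**Proof:** Let $f$ have mean zero, take $v$ from (B), and put $g_z=z^{T}(\nabla v)z$. This is the derivative of $\langle v,z\rangle$ along $z$. Approximating $v$ by smooth compactly supported fields shows that $Q_zg_z=0$. Also $Eg_Z=\operatorname{div}v=f$. Therefore

$$\|f\|^2=E\langle f-Q_Zf,\;g_Z\rangle\le\mathcal E_{H_L}(f)^{1/2}\,\big(E\|g_Z\|^2\big)^{1/2}.$$

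For a fixed matrix $A$, result (A) gives $E(Z^TAZ)^2\le(\operatorname{tr}A)^2+C\sum_{i,j}A_{ij}^2$. Apply this with $A=\nabla v(x)$ and integrate over $x$. Using (B), and (A) once more to bound $C_P$, we get

$$E\|g_Z\|^2\le C\big(1+n^2\|\operatorname{Cov}X\|_{\rm op}/r^2\big)\|f\|^2 .$$

The term $1$ can be absorbed, since $r^2\le(n+1)^2\|\operatorname{Cov}X\|_{\rm op}$ by (C). ■

To apply Lemma 3 to $H^*$ we need a ball inside $S$, although it is $D$ whose covariance is normalized. The inclusion $D\subset(n+1)(S-\bar x)$ would lose a factor $n$ in the radius. The next lemma loses only a constant.

**Lemma 4** *If $L\subset D$ and $\operatorname{Cov}Z=I$, then $S$ contains a ball of radius $c$.*

**Proof:** Write $Z=Y-Y'$ with $Y,Y'\in S$. For a measurable choice, let $Y$ be the lexicographically least point of $S\cap(S+Z)$. Put $y_0=E(Y+Y')/2$. For each unit vector $\theta$,

$$\max_{x\in S}\langle\theta,x\rangle\ge E\max\{\langle\theta,Y\rangle,\langle\theta,Y'\rangle\}=\langle\theta,y_0\rangle+\tfrac12E|\langle\theta,Z\rangle|\ge\langle\theta,y_0\rangle+c,$$

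where the last step uses (D). Since $S$ is closed and convex, it contains $y_0+cB$. ■

Lower bounds on $\tau$ come from short chords. Let $S|z^\perp$ be the projection of $S$ along $z$, and let $\nu$ be the outer unit normal of $S$. By Cauchy's formula,

$$a(z):=\frac{\|z\|\,V_{n-1}(S|z^\perp)}{V(S)}=\frac1{2V(S)}\int_{\partial S}|\langle z,\nu\rangle| .\tag{1}$$

Thus $a$ is a norm. Its unit ball $\Omega$ is the polar projection body of $S$, dilated by $V(S)$. The link between this body and chord lengths is classical; see Gardner and Zhang [6].

**Lemma 5** *For $n\ge5$ and every $\theta$,*
$$\mathcal E_{H_L}(\langle\theta,\cdot\rangle)\le C\left(\frac{V(\Omega)}{V(L)}\right)^{2/n}\operatorname{Var}\langle\theta,Z\rangle .$$
*Consequently $\tau(H_L)\ge c\,\kappa(L)\,(V(L)/V(\Omega))^{2/n}$.*

**Proof:** Fix $z\ne0$ and let $\Lambda=\max\{\lambda\mid X+\lambda z\in S\}$. For $y\in S|z^\perp$, let $\ell(y)$ be the length of the interval $\{\lambda\mid y+\lambda z\in S\}$. For $\lambda\ge0$,

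$$\Pr(\Lambda\ge\lambda)=\frac{V(S\cap(S-\lambda z))}{V(S)}=\frac{\|z\|}{V(S)}\int_{S|z^\perp}(\ell(y)-\lambda)^+\,dy .$$

The middle expression is log-concave in $\lambda$ by the Brunn–Minkowski inequality. The last has value $1$ and right derivative $-a(z)$ at $0$. Hence $\Pr(\Lambda\ge\lambda)\le e^{-a(z)\lambda}$, and $E\Lambda^2\le2/a(z)^2$.

Given the chord, $\Lambda$ is uniform on $[0,\ell]$, so its conditional variance is a quarter of its conditional second moment. For $f=\langle\theta,\cdot\rangle$ it follows that

$$\|f-Q_zf\|^2=\tfrac14\langle\theta,z\rangle^2E\Lambda^2\le\frac{\langle\theta,z\rangle^2}{2a(z)^2}.\tag{2}$$

Put $b=(V(L)/V(\Omega))^{1/n}$. Comparing volumes gives $\Pr(a(Z)\le\lambda)\le(\lambda/b)^n$, and so

$$E\,a(Z)^{-4}\le\Big(1+\frac4{n-4}\Big)b^{-4}\le5b^{-4}.$$

Set $z=Z$ in (2), take expectations, and apply the Cauchy–Schwarz inequality and (D). ■

## 5 The Relaxation Time of the Optimal Distribution

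The three lemmas combine to give our general result.

**Theorem 6** *Let the target be uniform on a convex body $S\subset\mathbb R^n$. Then*

*i) $c\,n\kappa\le\tau(H^*)\le Cn^2\kappa$.*

*ii) $\kappa\le(n+1)^2/4$, so that $\tau(H^*)\le Cn^4$.*

*iii) The centroid rule has relaxation time at most $Cn^2$. If $S$ is centrally symmetric, so does $H^*$.*

**Proof:** Let $L\subset D$ have centroid $0$, and apply a linear map that makes $\operatorname{Cov}Z=I$. Then $\|\operatorname{Cov}X\|_{\rm op}=\kappa(L)$, and Lemmas 3 and 4 give $\tau(H_L)\le Cn^2\kappa(L)$.

Taking $L=D$ proves the upper bound in i). Taking $L=S-\bar x$, for which $\kappa(L)=1$, proves the first claim in iii). The second follows because a centrally symmetric body has $D=2(S-\bar x)$.

For ii), let $w$ be the width of $S$ in a unit direction $\theta$. Then $\operatorname{Var}\langle\theta,X\rangle\le w^2/4$. The width of $D$ is $2w$, so by (C) the variance of $\langle\theta,\cdot\rangle$ over $D$ is at least $w^2/(n+1)^2$.

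It remains to prove the lower bound in i). Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. Petty's projection inequality [16, Section 10.9] states that

$$V(\Omega)\le(\omega_n/\omega_{n-1})^n\,V(S).$$

The ratio $\omega_n/\omega_{n-1}$ is at most $C/\sqrt n$, and $V(D)\ge V(S)$. Lemma 5 now gives the bound for $n\ge5$. For $n\le4$ it follows from ii) and $\tau\ge1$. ■

The theorem also gives a polynomial bound from a single starting point.

**Corollary 7** *Suppose $x^0+\eta D\subset S$, where $\eta>0$, and let $0<\epsilon<1$. Under $H^*$, the distribution of $x^m$ is within $\epsilon$ of $\pi$ in total variation once $m\ge Cn^5\ln(2/(\epsilon\eta))$.*

**Proof:** Measure lengths in the norm $\|\cdot\|_D$ with unit ball $D$, and put $\delta=\epsilon\eta/2$. Every chord through $x^0$ has length at least $2\eta$, so $\Pr(\|x^1-x^0\|_D\le\delta)\le\epsilon/2$.

By our Lemma 1 and Lemma 1 of [8], the density of $x^1$ at $y$ is

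$$\frac{2}{nV(D)\,\|y-x^0\|_D^{\,n-1}\,\ell},$$

where $\ell$ is the $\|\cdot\|_D$-length of the chord through $x^0$ and $y$. Conditioned on $\|x^1-x^0\|_D>\delta$, the point $x^1$ therefore has density at most $2\delta^{-n}$ relative to $\pi$. After $j$ more steps, the total variation distance is at most $\epsilon/2+\delta^{-n/2}e^{-j/\tau(H^*)}$. Now apply Theorem 6. ■

For example, $x^0=\bar x$ allows $\eta=1/(n+1)$.

## 6 Optimal Direction Choice over Down-Closed Regions

A convex body $S\subset\mathbb R^n_+$ is *down-closed* if $x\in S$ and $0\le y\le x$ imply $y\in S$. On this class the upper bound of Theorem 6 is exact.

**Theorem 8** *If $S$ is down-closed, then $\tau(H^*)\asymp n^2\kappa$, and the centroid rule has relaxation time $\asymp n^2$.*

**Proof:** The face $F_j=S\cap\{x_j=0\}$ has outer normal $-e_j$ and equals the projection of $S$ along $e_j$. By (1),

$$a(z)\ge\sum_j|z_j|\,\frac{V_{n-1}(F_j)}{2V(S)},$$

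so $\Omega$ lies in a cross-polytope. The Loomis–Whitney inequality [13] states that $\prod_jV_{n-1}(F_j)\ge V(S)^{n-1}$. Hence

$$V(\Omega)\le\frac{2^n}{n!}\prod_j\frac{2V(S)}{V_{n-1}(F_j)}\le\Big(\frac{4e}{n}\Big)^nV(S).\tag{3}$$

For $n\ge5$, Lemma 5 with $L=D$ and with $L=S-\bar x$ gives the two lower bounds. They are trivial for $n\le4$. The upper bounds are in Theorem 6. ■

The difference body of a down-closed body has a well-known description (cf. [1]). Let $z^+$ and $z^-$ be the coordinatewise positive and negative parts of $z$. Then

$$z\in D\iff z^+\in S\ \text{ and }\ z^-\in S.\tag{4}$$

Indeed, $z=z^+-z^-$, and if $z=x-y$ with $x,y\in S$, then $z^+\le x$ and $z^-\le y$.

The two families of test regions in [8] are down-closed, and $H^*$ behaves well on both.

**Example 1** A rectangular box has $\kappa=1/4$. Hence $\tau(H^*)\asymp n^2$ for all side lengths. ■

**Example 2** Let $S=\{x\ge0\mid\sum_jx_j\le1\}$, and let $Z$ be uniform on $D$. By (4), each orthant meets $D$ in a product of two simplices. The number $J$ of positive coordinates of $Z$ thus satisfies $\Pr(J=j)=\binom nj^2/\binom{2n}n$, and

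$$E\|Z\|^2=E\,\frac{4J}{(J+1)(J+2)}\asymp\frac1n .$$

For the upper estimate we used $E(J+1)^{-1}=(2n+1)/(n+1)^2$. So $\operatorname{Var}Z_1\asymp n^{-2}\asymp\operatorname{Var}X_1$. The affine symmetries of $S$ act irreducibly, so the two covariance matrices are proportional. Therefore $\kappa\asymp1$, and $\tau(H^*)\asymp n^2$ on every simplex. ■

Formula (4) also shows that the longest chord of this simplex with unit direction $u$ has length $1/\max\{\sum u_j^+,\sum u_j^-\}$. This corrects Proposition 1 in Appendix A of the 1994 version of [8], which holds only for $n=2$. For $u$ parallel to $(1,1,-1)$, that proposition gives a chord of length $\sqrt3$ in a simplex of diameter $\sqrt2$.

## 7 Comparison of Coordinate, Uniform, and Optimal Directions

We now make $\kappa$ as large as Theorem 6 allows. The idea is to impose a constraint that nearly every point of a product region satisfies, but that nearly every longest chord violates at an endpoint. The constraint then has almost no effect on $\pi$ and a large effect on $H^*$.

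Let $T=\{u\in\mathbb R^2_+\mid u_1+u_2\le1\}$. For $u\in\mathbb R^2$ and $x=(x_1,\dots,x_k)\in(\mathbb R^2)^k$, define

$$\varphi(u)=72\big[(u_1-\tfrac12)^++(u_2-\tfrac12)^+\big],\qquad\Phi(x)=\sum_{i=1}^k\varphi(x_i).$$

For $n=2k+1$, let

$$S_n=\Big\{(x,t)\in T^k\times[0,1]\ \Big|\ \Phi(x)\le k\Big(\frac{13}2-\frac t4\Big)\Big\}.$$

This is a down-closed polytope containing $[0,\frac12]^n$. For even $n$, let $S_n=S_{n-1}\times[0,1]$. We write the proofs for odd $n$. In the even case the added coordinate is independent of the others in both $S_n$ and $D$, and counts as one more block in Lemma 11.

**Theorem 9** *For all sufficiently large $n$, the relaxation times for the uniform target on $S_n$ have the orders shown in Table 1.*

Table 1: Relaxation times on $S_n$

| Direction choice | CD | HD | Centroid rule | Optimal ($H^*$) |
|---|---|---|---|---|
| Order of $\tau$ | $n$ | $n^2$ | $n^2$ | $n^4$ |

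The proof starts from two averages. On $[0,1]$, the marginal density of $u_1$ is $2(1-u_1)$ for the uniform distribution on $T$. For the uniform distribution on the hexagon $T-T$ it is $(2-u_1)/3$. Since

$$\int_{1/2}^1(y-\tfrac12)\,2(1-y)\,dy=\frac{6}{144},\qquad\int_{1/2}^1(y-\tfrac12)\,\frac{2-y}3\,dy=\frac7{144},$$

the mean of $\varphi$ is $6$ on $T$ and $7$ on $T-T$. The threshold defining $S_n$ lies between $6k$ and $7k$ for every $t$.

On both sets $0\le\varphi\le36$. Let $\xi$ be uniform on $T^k$ and $\zeta$ uniform on $(T-T)^k$. Hoeffding's inequality gives an absolute constant $\gamma>0$ such that

$$\Pr\big(\Phi(\xi)>\tfrac{25}4k\big)\le e^{-\gamma k},\qquad\Pr\big(\Phi(\zeta)\le\tfrac{13}2k\big)\le e^{-\gamma k}.\tag{5}$$

**Lemma 10** *For large $n$, the coordinate $t$ has variance at least $1/24$ over $S_n$, and at most $C/n^2$ over $S_n-S_n$. Hence $\kappa\ge cn^2$.*

**Proof:** If $x\in T^k$ and $\Phi(x)\le25k/4$, then $(x,t)\in S_n$ for all $t\in[0,1]$. By (5), this event has $\pi$-probability at least $1-e^{-\gamma k}$. Conditioned on it, $t$ is uniform. This proves the first claim.

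Next define

$$F(\alpha,\beta)=\Pr\big(\Phi(\zeta)\le k\alpha,\ \Phi(-\zeta)\le k\beta\big).$$

The function $F$ is symmetric. It is also log-concave, by Prékopa's theorem and the convexity of $\Phi$. We have $\Phi(\zeta^+)=\Phi(\zeta)$ and $\Phi(\zeta^-)=\Phi(-\zeta)$. So by (4), the last coordinate $s$ of a uniform point of $D$ has a density $p$ on $[-1,1]$ satisfying

$$\frac{p(s)}{p(0)}=\frac{F(\frac{13}2-\frac{|s|}4,\frac{13}2)}{F(\frac{13}2,\frac{13}2)}\le\frac{F(\frac{13}2-\frac{|s|}8,\frac{13}2-\frac{|s|}8)}{F(\frac{13}2,\frac{13}2)} .$$

The inequality uses symmetry and log-concavity.

The concave function $\alpha\mapsto\ln F(\alpha,\alpha)$ vanishes at $\alpha=36$. By (5), it is at most $-\gamma k$ at $\alpha=13/2$. Its slope to the left of $13/2$ is therefore at least $\gamma k/30$. It follows that

$$p(s)\le p(0)e^{-b|s|},\qquad b=\gamma k/240 .$$

On $s\ge0$, the function $p(s)e^{bs}$ is log-concave and greatest at $0$, so it is nonincreasing. Thus $|s|$ is stochastically smaller than an exponential variable of rate $b$, and $Es^2\le2/b^2$. ■

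In particular, the difference body of an isotropic convex body can have variance of order $n^{-2}$ in some direction. By Theorem 6 ii), no smaller order is possible.

For CD we use a standard fact. Suppose the $j$-step distributions of a reversible chain from any two starting points differ by at most $\delta$ in total variation. Then its spectral gap is at least $1-\delta^{1/j}$.

**Lemma 11** *For large $n$, CD has relaxation time at most $Cn$ on $S_n$.*

**Proof:** Regard $x_1,\dots,x_k,t$ as $k+1$ blocks. We first consider the chain that chooses a block uniformly and resamples it conditionally on the others.

Carry out a step by drawing independent uniform proposals from $T$, or from $[0,1]$ for the block $t$, and accepting the first that keeps the point in $S_n$. Use the same blocks and proposals for all starting points. If the first proposal for $x_i$ is rejected, the accepted one has a smaller value of $\varphi$. In every case, then, the new value of $\varphi(x_i)$ is at most the value of $\varphi$ at the first proposal.

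Put $M=\lceil3(k+1)\ln(k+1)\rceil$. With probability at least $1-2(k+1)^{-2}$, every block is chosen during steps $1,\dots,M$ and again during steps $M+1,\dots,2M$. Condition on such a sequence of blocks.

For $M\le m\le2M$, let $Y_m$ be the sum over $i$ of $\varphi$ at the first proposal in the latest update of $x_i$ up to step $m$. Then $Y_m$ has the distribution of $\Phi(\xi)$. For every starting point, it bounds the value of $\Phi$ after step $m$. By (5), with probability at least $1-(M+1)e^{-\gamma k}$, all these $Y_m$ are at most $25k/4$.

In that event, the first proposal at each step $m\in\{M+1,\dots,2M\}$ gives a point with $\Phi\le Y_m\le25k/4$, and so is accepted. The state at step $2M$ then does not depend on the starting point. For large $k$ the total failure probability is at most $1/(k+1)$. The gap of the block chain is therefore at least

$$1-(k+1)^{-1/(2M)}\ge\frac{c}{k+1}.$$

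Equivalently,

$$\operatorname{Var}f(X)\le C\sum_{\text{blocks}}E\operatorname{Var}\big(f(X)\mid\text{all other blocks}\big).\tag{6}$$

It remains to split each block $x_i$ into its two coordinates. Its conditional distribution is uniform on a down-closed convex set lying between $[0,\frac12]^2$ and $T$. Run two-dimensional CD on this set. With probability $1/8$, three steps update coordinates $1,2,1$ in that order. The first update lands in $[0,\frac12]$ with probability at least $1/2$. Each of the next two has density at least $1$ on $[0,\frac12]$, provided its predecessor landed there.

The three-step distribution thus has density at least $1/16$ on $[0,\frac12]^2$, and this chain has gap at least $c$. Substituting in (6) gives

$$\operatorname{Var}f(X)\le C\sum_{j=1}^n\|f-Q_{e_j}f\|^2=Cn\,\mathcal E_{\rm CD}(f).\qquad■$$

**Proof of Theorem 9:** The entry for CD follows from Lemmas 2 and 11. The entries for the centroid rule and $H^*$ follow from Theorems 6 and 8 and Lemma 10.

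For HD take $L=\sqrt{n+2}\,B$, so that $\operatorname{Cov}Z=I$ and $V(L)^{1/n}\asymp1$. By (5), $S_n$ fills at least half of $T^k\times[0,1]$. Hence $\|\operatorname{Cov}X\|_{\rm op}\le C$. Since $S_n$ contains a ball of radius $1/4$, Lemma 3 gives $\tau\le Cn^2$. Conversely, $\kappa(L)\ge1/24$ and $V(S_n)\le1$, so Lemma 5 and (3) give $\tau\ge cn^2$. ■

CD lies outside the class of absolutely continuous distributions over which $H^*$ was optimized, but HD lies inside it. The next corollary settles the worst case over all convex bodies, and shows that the slowdown also appears in total variation.

**Corollary 12** *For uniform targets and all sufficiently large $n$:*

*i) Taking suprema over convex bodies $S\subset\mathbb R^n$,*
$$\sup_S\tau(H^*)\asymp n^4,\qquad\sup_S\frac{\tau(H^*)}{\inf_H\tau(H)}\asymp n^3 .$$

*ii) On $S_n$ there is an initial distribution, with density at most $4$ relative to $\pi$, from which $H^*$ needs at least $cn^4$ steps to come within $1/4$ of $\pi$ in total variation.*

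**Proof:** Part i) combines Lemma 2 with Theorems 6 and 9.

For ii), Lemmas 5 and 10 and inequality (3) give $\mathcal E_{H^*}(t)\le Cn^{-4}$. Since $1-\lambda^m\le m(1-\lambda)$ for $\lambda\in[0,1]$, the stationary chain satisfies

$$E(t_m-t_0)^2\le2m\,\mathcal E_{H^*}(t)\le Cm/n^4 ,$$

where $t_m$ is the value of $t$ after $m$ steps. For large $n$, the events $\{t\le\frac13\}$ and $\{t\ge\frac23\}$ each have $\pi$-probability at least $0.3$. Start from $\pi$ conditioned on the first event. By Markov's inequality, the second has probability at most $Cm/n^4$ at step $m$. ■

## 8 Conclusion

For uniform targets on convex bodies, the optimal direction distribution is far better than the exponential bound that defines it. Its worst-case relaxation time has order $n^4$. It can nevertheless be far worse than simpler rules, because it is determined by the longest chords of the region, whose endpoints need not resemble typical points.

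This reverses the roles of the two methods in [8]. The centroid rule underlying ACHR was introduced as a substitute for $H^*$, yet its relaxation time is $O(n^2)$ on every convex body. We have analyzed that fixed rule, and make no claim about the adaptive algorithm. For bodies that are not down-closed, our bounds leave a factor $n$ between $n\kappa$ and $n^2\kappa$, and it would be useful to identify the geometric quantity that decides between them.

## References

[1] Artstein-Avidan, S., S. Sadovsky and R. Sanyal. 2023. Geometric Inequalities for Anti-Blocking Bodies. *Communications in Contemporary Mathematics* **25**.

[2] Bizeul, P., B. Klartag and J. Lehec. 2026. Presenting a Proof of the Kannan–Lovász–Simonovits Conjecture. arXiv:2610.05474.

[3] Bou-Rabee, N., A. Eberle and S. Oberdörster. 2024. Ballistic Convergence in Hit-and-Run Monte Carlo and a Coordinate-free Randomized Kaczmarz Algorithm. arXiv:2412.07643.

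[4] Brazitikos, S., A. Giannopoulos, P. Valettas and B.-H. Vritsiou. 2014. *Geometry of Isotropic Convex Bodies*. American Mathematical Society, Providence.

[5] Chen, Y. and R. Eldan. 2026. Hit-and-Run Mixing via Localization Schemes. *Discrete & Computational Geometry* **75**, 747–794.

[6] Gardner, R.J. and G. Zhang. 1998. Affine Inequalities and Radial Mean Bodies. *American Journal of Mathematics* **120**, 505–528.

[7] Kannan, R., L. Lovász and M. Simonovits. 1995. Isoperimetric Problems for Convex Bodies and a Localization Lemma. *Discrete & Computational Geometry* **13**, 541–559.

[8] Kaufman, D.E. and R.L. Smith. 1998. Direction Choice for Accelerated Convergence in Hit-and-Run Sampling. *Operations Research* **46**, 84–95. Numbered results are cited from the version of August 13, 1994.

[9] Klartag, B. 2018. Isotropic Constants and Mahler Volumes. *Advances in Mathematics* **330**, 74–108.

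[10] Kook, Y. and S.S. Vempala. 2026. Spectral Gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878.

[11] Letwin, B. 2026. The KLS Constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[12] Liu, Y.P., R. Peng, A. Stepin and C. Tang. 2026. Near-Optimal Oracle Bounds for Isotropic Rounding. arXiv:2610.06706.

[13] Loomis, L.H. and H. Whitney. 1949. An Inequality Related to the Isoperimetric Inequality. *Bulletin of the American Mathematical Society* **55**, 961–962.

[14] Lovász, L. 1999. Hit-and-Run Mixes Fast. *Mathematical Programming* **86**, 443–461.

[15] Lovász, L. and S. Vempala. 2006. Hit-and-Run from a Corner. *SIAM Journal on Computing* **35**, 985–1005.

[16] Schneider, R. 2014. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, Cambridge.

[17] Smith, R.L. 1984. Efficient Monte Carlo Procedures for Generating Points Uniformly Distributed over Bounded Regions. *Operations Research* **32**, 1296–1308.

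[18] Zhang, R. 2026. Hit-and-Run Mixes as Fast as the Ball Walk. arXiv:2608.13487.

## Appendix A Few facets, and nonuniform targets

The polytope $S_n$ is described by exponentially many inequalities. The slow convergence of $H^*$ does not depend on this.

**Proposition 1** *For all large $n$, there is a down-closed polytope in $\mathbb R^n$ with fewer than $3n$ facets on which $\tau(H^*)\asymp n^4$ for the uniform target.*

**Proof:** Let $n=2k+1$; for even $n$, take a product with $[0,1]$. Put $\epsilon=10^{-3}$, and write $\bar w$ for the average of the coordinates of $w\in[0,1]^k$. Define

$$\psi(w,t)=1-\epsilon\max\{t,\;12\bar w-4\},$$
$$S=\{(w,t,y)\in[0,1]^{k+1}\times\mathbb R^k_+\mid y_j\le\psi(w,t)\text{ for all }j\}.$$

This polytope is down-closed and has at most $5k+2$ facets. By Theorems 6 and 8, it suffices to show that $\kappa\ge cn^2$.

Under $\pi$, the pair $(w,t)$ has density proportional to $\psi^k$, and $1-8\epsilon\le\psi\le1$. By Hoeffding's inequality,

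$$\pi(\bar w<\tfrac5{12})\le e^{-k/72}(1-8\epsilon)^{-k}\longrightarrow0 .$$

When $\bar w\ge5/12$, the value of $\psi$ does not depend on $t$, so $t$ is conditionally uniform. Thus $\operatorname{Var}t\ge1/24$ for large $k$.

By (4), the first $k+1$ coordinates $(\zeta,s)$ of a uniform point of $D$ have density on $[-1,1]^{k+1}$ proportional to

$$\big(\psi(\zeta^+,s^+)+\psi(\zeta^-,s^-)\big)^k\le(2-\epsilon|s|)^k .$$

Equality holds whenever $\zeta^+$ and $\zeta^-$ both have average at most $1/3$. For $\zeta$ uniform on $[-1,1]^k$, these averages have mean $1/4$. So equality holds on a fraction at least $1-2e^{-k/72}$ of that cube. For large $k$, the density of $s$ is therefore at most twice the probability density proportional to $(2-\epsilon|s|)^k$. This gives $Es^2\le C/k^2$. ■

For a nonuniform target with density $g$, the operator $Q_z$ is the conditional expectation on chords, and $\tau$ is defined as before. By Corollary 5 of [8], $H^*$ then has density proportional to

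$$\rho(u)=\sup\ \frac{\|y-x\|^{n-1}}{g(y)}\int_{S\cap(x+\mathbb Ru)}g ,$$

where the supremum is over distinct $x,y\in S$ with $y-x$ parallel to $u$.

**Proposition 2** *Let $S$ be the disc of radius $2$ centered at $(1,0)$, and let $g(x)$ be proportional to $e^{-\beta\|x\|^2/2}$ on $S$. Then $\tau(H^*)\to\infty$ as $\beta\to\infty$.*

**Proof:** On the line through $y$ with direction $u$, we have $g\le g(y)e^{\beta\langle y,u\rangle^2/2}$. Since $|\langle y,u\rangle|\le2+|u_1|$,

$$\rho(u)\le16\,e^{\beta(2+|u_1|)^2/2}.$$

Let $R(u)$ be the distance from $0$ to the farther end of the chord through $0$ parallel to $u$. Taking $x=0$ and $y$ at that end gives, for $\beta\ge1$,

$$\rho(u)\ge c\,\beta^{-1/2}e^{\beta R(u)^2/2}.$$

The function $R$ is continuous and $R(\pm e_1)=3$. Comparing the two estimates shows that $H^*$ concentrates at $\pm e_1$ as $\beta\to\infty$.

A normal distribution of variance $1/\beta$, restricted to an interval, has variance at most $1/\beta$. Hence

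$$\beta\,\mathcal E_{H^*}(x_2)\le\int u_2^2\,H^*(du)\longrightarrow0,$$

while $\beta\operatorname{Var}x_2\to1$. ■
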